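# A CONSERVATION LAW FOR CANONICAL CORRELATIONS AND THE MAXIMIZED ENVELOPE LIKELIHOOD

Claude

*Autonomous unpublished manuscript*

*Abstract:* The likelihood of an envelope model is maximized numerically over a Grassmann manifold. We ask how its global maximum depends on the working dimension. We give explicit limits for normal errors, a fixed number $p$ of predictors, and $r$ responses with $r/n\to\gamma\in(0,1)$. Suppose that the envelope is the span of the coefficient matrix, that the immaterial variation is spherical, and that the signal is zero or divergent. For $p=1$ and a fixed number $j$ of superfluous dimensions, the deviance per observation converges to $2(j+1)\log\cosh\{a/(j+1)\}$, where $\tanh^2a=\gamma$. We obtain the corresponding formula for every $p$ and, when $p=1$ and the errors are spherical, for every signal strength. The formulas follow from a conservation law: in the limiting problem, the sum of the Fisher transforms of the canonical correlations has a lower bound that is the same in every dimension, and this amount can be divided at will when $p=1$. One consequence is an explicit limit for the overestimate produced by sequential likelihood ratio testing.

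*Key words and phrases:* Canonical correlations, envelope dimension, Grassmann manifolds, majorization, Marchenko–Pastur law, reducing subspaces.

## 1. Introduction

Consider $n$ independent observations from the regression
$$Y=\alpha+\beta X+\varepsilon,\qquad \varepsilon\sim N_r(0,\Sigma),\tag{1.1}$$
where $X\in\mathbb R^p$ is non-stochastic with sample covariance matrix $\widehat\Sigma_X>0$. The envelope model of Cook, Li and Chiaromonte (2010) supposes that $\mathrm{span}(\beta)$ lies in a $u$-dimensional reducing subspace of $\Sigma$. Its deviance relative to (1.1) is
$$\Lambda(u)=n\min\{\log\det(G^T\widehat\Sigma_{\rm res}G)+\log\det(G_0^T\widehat\Sigma_YG_0)-\log\det\widehat\Sigma_{\rm res}\}.\tag{1.2}$$
Here $\widehat\Sigma_{\rm res}$ and $\widehat\Sigma_Y$ are the residual and marginal sample covariance matrices, and the minimum is over orthogonal matrices $(G,G_0)$ in which $G$ has $u$ columns. In this article we determine the limit of $\Lambda(u)/n$, for every fixed $u$, in two basic settings where $r$ is proportional to $n$.

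### 1.1. Motivation

Likelihood-based methods choose the envelope dimension by examining the sequence $\Lambda(0),\Lambda(1),\dots$, so it is natural to ask what this sequence looks like. The difficulty is that (1.2) is a non-convex problem. In their rejoinder, Cook, Li, Chiaromonte and Su noted that it lacks an explicit solution, and they attributed several of the discussants' numerical findings to local optima. Much effort has since gone into algorithms (e.g., Cook and Zhang (2016)).

The available theory for $\Lambda(u)$ mostly keeps $r$ fixed. Cook, Li and Chiaromonte (2010, Sec. 7.1) referred it to $\chi^2_{p(r-u)}$, and observed too many rejections when $r=10$ and $n=20$. Schott (2013) refined the null approximation. Zhang and Mai (2018) proved that BIC-type criteria are consistent, while finding in simulations that full Grassmann optimization tends to overestimate $u$. Growing $r$ is well understood when $u=0$, where there is nothing to optimize (He et al. (2021)). We know of no published formula for the later terms.

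To preview the answer, take $p=1$ and $r/n\to1/2$. Let $u$ exceed the true dimension by $j=0,1,2,3$. The chi-squared approximation places $\Lambda(u)/n$ near $0.5$ in each case. Under the conditions of Theorem 3.1, which include spherical immaterial variation and a zero or divergent signal, the limits are
$$0.693,\qquad 0.376,\qquad 0.255,\qquad 0.193.$$
A single superfluous dimension removes almost half of the deviance.

The explanation is geometric. The objective in (1.2) is $2\sum\log\cosh z_i$, where the $z_i$ are Fisher transforms of certain canonical correlations. Sampling noise forces $\sum z_i$ to be at least $\operatorname{artanh}\sqrt{r/n}$ in the limit, whichever subspace is chosen. Additional dimensions cannot lower this total, but they allow it to be shared among more correlations. Since $\log\cosh$ is convex, equal shares are best.

### 1.2. Outline

The conservation law is developed in Section 2 and applied to the envelope likelihood in Section 3. Section 4 summarizes its scope. Proofs are given in the Supplement that follows the references.

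### 1.3. Notation and definitions

Throughout, $a>0$, $c=\cosh a$ and $s=\sinh a$. Operators are bounded and act on real or complex Hilbert spaces. We write $A^*$ for the adjoint, $\operatorname{Re}A=(A+A^*)/2$, and $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$ for the eigenvalues of a Hermitian matrix. Given a subspace $\mathcal V$, the blocks of $A$ relative to $\mathcal V\oplus\mathcal V^\perp$ are $A_{11},A_{12},A_{21},A_{22}$. An *isometry* is an operator $S$ with $S^*S=I$. The *shift* on $\ell^2$ is the isometry $Se_i=e_{i+1}$.

For integers $k\ge p$, let $k_1,\dots,k_p$ be integers that sum to $k$ and differ by at most one. Define
$$F_p(k)=2\sum_{l=1}^pk_l\log\cosh(a/k_l).\tag{1.3}$$
By strict convexity of $\log\cosh$, this decreases strictly to zero as $k$ increases.

## 2. The Conservation Law

### 2.1. Canonical correlations of a subspace

Let $M$ be positive and invertible, and let $\dim\mathcal V=k$. The canonical correlations between $\mathcal V$ and $\mathcal V^\perp$ are the singular values of $M_{11}^{-1/2}M_{12}M_{22}^{-1/2}$. We write them as $\tanh z_i$ and call $z_1,\dots,z_k\ge0$ the *Fisher values* of $\mathcal V$.

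By block inversion, the $\cosh^2z_i$ are the eigenvalues of $M_{11}(M^{-1})_{11}$. Hence $M$ and $M^{-1}$ give the same Fisher values, and
$$\Psi(M,\mathcal V)\equiv\log\det M_{11}+\log\det(M^{-1})_{11}=2\sum_{i=1}^k\log\cosh z_i .\tag{2.1}$$
The multiple correlation of a nonzero $e\in\mathcal V$ with $\mathcal V^\perp$ is $\tanh\zeta$, where
$$\cosh^2\zeta=\frac{e^*M_{11}e}{e^*\{(M^{-1})_{11}\}^{-1}e}.\tag{2.2}$$
This is a Rayleigh quotient, so $\min z_i\le\zeta\le\max z_i$.

For matrices, $\Psi=\log\det M_{11}+\log\det M_{22}-\log\det M$. Thus, if $\widehat\Theta$ is the sample covariance matrix of $(X,Y)$,
$$\Lambda(u)=n\min_{\dim\mathcal R=u}\Psi(\widehat\Theta,\mathbb R^p\oplus\mathcal R).\tag{2.3}$$

The maximum of $\Psi$ is classical: Bloomfield and Watson (1975) and Knott (1975) found it in their work on the inefficiency of least squares. Our problem is to find the minimum over subspaces that contain given vectors.

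### 2.2. The total cannot be reduced

Large Wishart matrices, viewed from $p$ fixed directions, are described by operators of the form
$$C=(cI-sS)(cI-sS)^*,\qquad S\text{ an isometry},\quad\dim\ker S^*=p.\tag{2.4}$$
This is made precise in Section 2.4. For the shift, $p=1$ and $C$ is tridiagonal, with diagonal $(c^2,c^2+s^2,c^2+s^2,\dots)$ and off-diagonal entries $-cs$.

**Theorem 2.1.** *Let $C$ satisfy (2.4), and let $\mathcal V$ be any $k$-dimensional subspace containing $\ker S^*$. For every convex nondecreasing function $g$ on $[0,\infty)$, the Fisher values of $\mathcal V$ satisfy*
$$\sum_{i=1}^kg(z_i)\ \ge\ \sum_{l=1}^pk_l\,g(a/k_l).$$
*In particular, $\sum z_i\ge pa$ and $\Psi(C,\mathcal V)\ge F_p(k)$.*

Some intuition comes from small $a$, when the $z_i/a$ are close to the singular values of $S_{21}+S_{12}^*$. We have
$$S_{21}^*S_{21}=I-S_{11}^*S_{11},\qquad S_{12}S_{12}^*=I-P_0-S_{11}S_{11}^*,$$
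where $P_0$ projects onto $\ker S^*$. So $S_{21}$ has the nonzero singular values of $S_{12}$ together with $p$ additional ones equal to 1, and the trace norm of $S_{21}+S_{12}^*$ is at least $p$.

Counting of this kind goes back to Halmos (1968). The closest quantitative result known to us is Voiculescu's (1979) evaluation of the trace-class obstruction to diagonalizing a self-adjoint operator; see also Voiculescu (2018). It concerns finite-rank contractions increasing to the identity, and yields the asymptotic bound $2p/\pi$ in this linearized problem. Theorem 2.1 holds at each rank and for every $a$, and it is sharp.

### 2.3. The total can be divided

**Theorem 2.2.** *Let $S$ be the shift on real $\ell^2$, and let $z_1,\dots,z_k$ be any positive numbers with sum $a$. There is a $k$-dimensional subspace $\mathcal V\ni e_1$ whose Fisher values under $C$ are $z_1,\dots,z_k$, and for which $e_1$ has multiple correlation $\tanh z_1$ with $\mathcal V^\perp$.*

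Equal shares give $\Psi=F_1(k)$, and direct sums give $F_p(k)$. By contrast, the Krylov subspace $\mathrm{span}(e_1,\dots,e_k)$ has only one nonzero Fisher value, so by Theorem 2.1 it does no better than $\mathrm{span}(e_1)$.

The idea of spreading a defect over many dimensions underlies the Weyl–von Neumann theorem and Berg's (1975) method of gradual exchange. The construction in Supplement B is an exact version of it, in which nothing is lost.

### 2.4. Large matrices

Let $\mu_a$ be the spectral measure of $C$ at $e_1$ when $S$ is the shift. Deleting the first row and column of $C$ leaves $C+s^2e_1e_1^T$. Therefore $\varphi(w)=e_1^T(C-w)^{-1}e_1$ satisfies
$$\frac1\varphi=c^2-w-\frac{c^2s^2\varphi}{1+s^2\varphi},\qquad\text{that is,}\qquad s^2w\varphi^2+(w-1)\varphi+1=0.\tag{2.5}$$
This identifies $\mu_a$ as the Marchenko–Pastur law with ratio $\gamma=\tanh^2a$, dilated by $1/(1-\gamma)$. Its support is $[e^{-2a},e^{2a}]$.

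**Proposition 2.1.** *Let $M_n$ be real positive definite matrices, and let $E_n$ have $p$ orthonormal columns. Suppose that*
$$\begin{gathered}\liminf\lambda_{\min}(M_n)\ge e^{-2a},\qquad\limsup\lambda_{\max}(M_n)\le e^{2a},\\ E_n^TM_n^mE_n\to\Big(\int t^m\,d\mu_a(t)\Big)I_p\quad\text{for all integers }m\ge0.\end{gathered}\tag{2.6}$$
*Then, for fixed $k\ge p$, the minimum of $\Psi(M_n,\mathcal V)$ over $k$-dimensional subspaces $\mathcal V\supseteq\mathrm{span}(E_n)$ converges to $F_p(k)$.*

## 3. The Maximized Likelihood

In Sections 3.1–3.3 we assume model (1.1) with $p$ fixed and $r/n\to\gamma\in(0,1)$, and we set $a=\operatorname{artanh}\sqrt\gamma$.

### 3.1. Null and strong signals

**Theorem 3.1.** *Let $\beta$ have fixed rank $d$, $0\le d\le p$, and let*
$$\Sigma=\Gamma\Omega\Gamma^T+\sigma_0^2(I_r-\Gamma\Gamma^T),$$
*where $\Gamma$ is an orthonormal basis matrix for $\mathrm{span}(\beta)$, and $\Omega>0$ and $\sigma_0>0$ are fixed. If $d>0$, suppose that the nonzero singular values of $\beta\widehat\Sigma_X^{1/2}$ diverge. Then, in probability, $\Lambda(u)/n\to\infty$ for $u<d$, and*
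$$\Lambda(d+j)/n\to F_p(p+j)\qquad\text{for each fixed }j\ge0.$$

The true envelope dimension here is $d$. The theorem covers the design of Cook, Li and Chiaromonte (2010, Figs. 7.1a–b) when $r$ grows with the entries of $\beta$ held fixed. At $j=0$ the limit is $-p\log(1-\gamma)$, the familiar value for Wilks' statistic. For $j\ge1$, all further improvement in the likelihood comes from fitting noise.

### 3.2. Moderate signals

With one predictor and spherical errors we can treat every signal strength.

**Theorem 3.2.** *Let $p=1$, $\Sigma=\sigma^2I_r$ and $\widehat\Sigma_X\|\beta\|^2/\sigma^2\to\tau\in[0,\infty)$. For each fixed $u\ge1$, in probability,*
$$\frac{\Lambda(u)}n\to\min_{0\le\zeta\le a}\Big[\,2u\log\cosh\frac{a-\zeta}u+\log\Big\{1+\Big(1+\frac\tau\gamma\Big)\sinh^2\zeta\Big\}\Big].\tag{3.1}$$

The two terms correspond to the two requirements of an envelope. A share $\zeta$ of the total $a$ is spent on failing to contain the least squares estimate of $\beta$. The remainder is spent, equally over $u$ directions, on failing to reduce $\widehat\Sigma_{\rm res}$. The signal changes only the price of the first share. At $\tau=0$ the minimum is $F_1(u+1)$, and it increases to $F_1(u)$ as $\tau\to\infty$.

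### 3.3. Choice of dimension

The sequential procedure of Cook, Li and Chiaromonte (2010) selects the first $u$ at which $\Lambda(u)$ falls below a fixed-level critical value of $\chi^2_{p(r-u)}$. These critical values are $n\{p\gamma+o(1)\}$, while $F_p(p)>p\gamma$. Theorem 3.1 and the strict monotonicity of $F_p$ therefore give the following.

**Corollary 3.1.** *Assume the conditions of Theorem 3.1, and let $j^*\ge1$ be the least $j$ with $F_p(p+j)\le p\gamma$.*

1. *If $F_p(p+j^*)<p\gamma$, the sequential procedure selects $d+j^*$ with probability tending to one, at any fixed level.*
2. *If $\pi_n=o(n)$, any minimizer of $\Lambda(u)+\pi_nu$ tends to infinity in probability. This includes AIC and BIC.*

For $p=1$ we have $F_1(2)=2\log[\{1+(1-\gamma)^{-1/2}\}/2]$. This is convex in $\gamma$, vanishes at $0$, and is $0.691\ldots$ at $\gamma=0.7$. So for $0<\gamma\le0.7$ the sequential procedure selects exactly one dimension too many, with probability tending to one. This is a property of the global maximum, and a better optimizer will not remove it.

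### 3.4. A population example

The same formula describes a familiar regression that has no proper envelope.

**Proposition 3.1.** *Let $\xi_t\in\mathbb R^p$ consist of $p$ independent stationary Gaussian first-order autoregressions, each with unit variance and lag-one correlation $\tanh a$. Let $\Theta$ be the covariance matrix of $X=\xi_0$ and $Y=(\xi_1,\dots,\xi_m)$. For fixed $u$, as $m\to\infty$,*
$$\min_{\dim\mathcal R=u}\Psi(\Theta,\mathbb R^p\oplus\mathcal R)\to F_p(p+u).$$

This minimum is twice the Kullback–Leibler divergence, averaged over $X$, from the true regression to the nearest envelope model of dimension at most $u$.

## 4. Conclusions

In the settings of Theorems 3.1 and 3.2, the Grassmann optimization in the envelope likelihood has an explicit limiting value at every fixed dimension. Sampling noise contributes a fixed amount of canonical correlation on Fisher's scale, and the likelihood uses each superfluous dimension to divide that amount further.

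Our limits are laws of large numbers, with $p$ and $u$ fixed. We have not obtained the fluctuations of $\Lambda(u)$ or treated non-spherical immaterial variation. Moderate signals remain open when $p>1$ or when $\Sigma$ is not spherical.

## Supplement

### A. Proof of Theorem 2.1

We use the multiplicative Lidskii inequality of Li and Mathias (1999). If $A$ is a nonsingular Hermitian matrix, $T$ is nonsingular, and $\mathcal I$ is any set of indices, then
$$\prod_{i\in\mathcal I}\frac{\lambda_i(T^*AT)}{\lambda_i(A)}\le\prod_{i=1}^{|\mathcal I|}\lambda_i(T^*T).\tag{A.1}$$

*Step 1: two counting functions.* Put $L=cI-sS$, which is invertible because $s<c$. Let $M=C^{-1}$ and $Z=(cI+sS)L^{-1}$. For self-adjoint $A$, direct multiplication gives
$$L^*\operatorname{Re}(AZ)L=c^2A-s^2S^*AS.$$
Taking $A=I$ shows that $\operatorname{Re}Z=M$, so $H=Z-M$ is skew-adjoint.

Let $P$ project onto $\mathcal V$, let $J=2P-I$, and define
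$$W=c^2J-s^2S^*JS,\qquad R=M_{11}^{-1/2}M_{12}M_{22}^{-1/2},\qquad K=M_{11}^{-1/2}H_{12}M_{22}^{-1/2}.$$
The singular values of $R$ are the $\tanh z_i$. The operator $\operatorname{Re}(JZ)$ has diagonal blocks $M_{11}$ and $-M_{22}$, and upper right block $H_{12}$. Hence $W-\lambda I=L^*\{\operatorname{Re}(JZ)-\lambda M\}L$ is congruent to
$$\begin{pmatrix}(1-\lambda)I&K-\lambda R\\(K-\lambda R)^*&-(1+\lambda)I\end{pmatrix}.$$

For $\delta>0$, let $N_\pm(\delta)$ be the number of singular values of $K\mp R\cosh\delta$ that exceed $\sinh\delta$. Taking Schur complements at $\lambda=\pm\cosh\delta$ shows that $N_+(\delta)$ counts the eigenvalues of $W$ above $\cosh\delta$, and that $N_-(\delta)$ counts those below $-\cosh\delta$.

*Step 2: the counts differ by $p$.* Since $\mathcal V\supseteq\ker S^*$, the operator $P'=S^*PS$ is a projection of rank $k-p$. Also
$$W=2c^2P-2s^2P'-I,\qquad\|W\|\le\cosh2a.$$
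Two finite-rank projections decompose the space into four intersections of their ranges and kernels, together with invariant planes on which each projection has rank one (Halmos (1969)).

- On each plane $W$ has trace zero, so its eigenvalues are opposite.
- On the common range and the common kernel, $W=I$ and $W=-I$ respectively.
- On $\operatorname{ran}P\cap\ker P'$ and $\ker P\cap\operatorname{ran}P'$, it acts as $\cosh2a$ and $-\cosh2a$ respectively. The dimension of the first space exceeds that of the second by $p$.

Therefore $N_+(\delta)=N_-(\delta)+p$ for $0<\delta<2a$, and both counts vanish for $\delta\ge2a$.

Let $\delta_i^\pm=\sup\{\delta>0:N_\pm(\delta)\ge i\}$, with $\sup\emptyset=0$. Then
$$\delta_1^+=\dots=\delta_p^+=2a,\qquad\delta_i^-=\delta_{i+p}^+,\qquad\delta_i^+=0\ \text{ for }i>k.$$
The numbers $x_i=(\delta_i^+-\delta_i^-)/2$, $1\le i\le k$, are thus nonnegative. By telescoping, they sum to $a$ over each residue class modulo $p$.

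*Step 3: comparison with the Fisher values.* Restrict $R$ and $K$ to a finite-dimensional space containing the ranges of their adjoints. After appending zero columns, they are $k\times q$ matrices with $q\ge k$. Put $m=k+q$, and let $\tilde R,\tilde K$ be the $m\times m$ Hermitian matrices with zero diagonal blocks and upper right blocks $R,K$. Define
$$D_\pm=\operatorname{diag}\{(I\mp\tilde R)^{-1},\,I\pm\tilde R\},\qquad A_0=\begin{pmatrix}0&I\\I&2\tilde K\end{pmatrix},\qquad A_\pm=D_\pm^{-1/2}A_0D_\pm^{-1/2}.$$

For $\mu\ne0$, the leading block of $A_0-\mu D_\pm$ is definite with the sign of $-\mu$. Its Schur complement is
$$\begin{aligned}&2(\tilde K\mp\tilde R\cosh\delta-I\sinh\delta)&&\text{if }\mu=e^\delta,\\&2(\tilde K\pm\tilde R\cosh\delta-I\sinh\delta)&&\text{if }\mu=-e^{-\delta}.\end{aligned}$$
For $\delta>0$ these matrices have $N_\pm(\delta)$ and $N_\mp(\delta)$ positive eigenvalues, respectively. For $\delta<0$ they have at least $q\ge k$. The law of inertia now gives
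$$\lambda_i(A_\pm)=\exp(\delta_i^\pm),\qquad\lambda_{m+i}(A_\pm)=-\exp(-\delta_i^\mp),\qquad 1\le i\le k.$$
So the ratio of the eigenvalue of $A_+$ to that of $A_-$ equals $e^{2x_i}$ at both indices $i$ and $m+i$.

We have $A_+=T^*A_-T$ with $T=D_-^{1/2}D_+^{-1/2}$, and $T^*T$ consists of two copies of $(I-\tilde R)(I+\tilde R)^{-1}$. Its $2k$ largest eigenvalues are the $e^{2z_i}$, each occurring twice. Order the $z_i$ decreasingly. For $\mathcal J\subseteq\{1,\dots,k\}$, apply (A.1) with $\mathcal I=\mathcal J\cup(m+\mathcal J)$ to obtain
$$\sum_{i\in\mathcal J}x_i\le\sum_{i=1}^{|\mathcal J|}z_i.$$
Thus $x$ is weakly majorized by $z$, and $\sum g(z_i)\ge\sum g(x_i)$. The residue classes have sizes $k_1,\dots,k_p$, so Jensen's inequality within each class completes the proof. ∎

### B. Proof of Theorem 2.2

We construct an operator in which the required subspace is visible, and then identify it with $C$.

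*Step 1: two tridiagonal matrices.* Let $t_0=0$ and $t_i=z_1+\dots+z_i$, and put
$$K_i=\cosh2t_i,\quad\kappa_i=\frac{\cosh2a-K_i}{2K_i},\quad g_i=\frac{1+\kappa_{i-1}}{\cosh(t_{i-1}+t_i)},\quad h_i=\frac{\kappa_i}{\cosh(t_{i-1}+t_i)}.$$
Then $\kappa_0=s^2$, $h_k=0$, and $h_i>0$ for $i<k$. Since $2\cosh(t_{i-1}+t_i)\cosh z_i=K_{i-1}+K_i$, we also have
$$K_{i-1}g_i-\cosh z_i=K_ih_i.\tag{B.1}$$
Let $U$ be the nonsingular $k\times k$ matrix with columns $u_i=g_i^{1/2}e_i-h_i^{1/2}e_{i+1}$, and set $B_\pm=\sum_ie^{\pm z_i}u_iu_i^T$. Then $B_+>B_->0$.

For $0\le i<k$, let $f_i^\pm(w)$ be the leading entry of the resolvent of $\sum_{l>i}e^{\pm z_l}u_lu_l^T$ on $\mathrm{span}(e_{i+1},\dots,e_k)$. Set $f_k^\pm=0$. A Schur complement gives
$$f_{i-1}^\pm=\frac{v^\pm}{1-wv^\pm},\qquad v^\pm=\frac{e^{\mp z_i}+h_if_i^\pm}{g_i}.$$
Define
$$\Delta_i=(1-e^{2t_i}w)f_i^++(1-e^{-2t_i}w)f_i^--2K_i-2\kappa_iwf_i^+f_i^-.$$
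Substituting for $f_{i-1}^\pm$, then for $v^\pm$, and using (B.1), we find
$$\begin{aligned}&(1-wv^+)(1-wv^-)\Delta_{i-1}\\&\quad=(1+e^{-2t_{i-1}}w)v^++(1+e^{2t_{i-1}}w)v^--2K_{i-1}-2(1+\kappa_{i-1})wv^+v^-\\&\quad=(h_i/g_i)\Delta_i .\end{aligned}$$
Since $h_k=0$, it follows that $\Delta_0=0$. Writing $f^\pm=f_0^\pm=e_1^T(B_\pm-w)^{-1}e_1$, this says
$$(1-w)(f^++f^-)=2+2s^2wf^+f^-.\tag{B.2}$$

*Step 2: the operator.* In $\mathbb R^k\oplus\mathbb R^k\oplus\ell^2$ let
$$x=(e_1,e_1,0)/\sqrt2,\qquad y=(e_1,-e_1,0)/\sqrt2,\qquad y'=(0,0,e_1),$$
and define
$$D=(B_+\oplus B_-\oplus C)+s^2(yy^T+y'y'^T)-cs(yy'^T+y'y^T).$$
Eliminating the $\ell^2$ block from $D-w$ leaves $(B_+\oplus B_-)-w+\chi yy^T$, where, by (2.5),
$$\chi=s^2-\frac{c^2s^2\varphi}{1+s^2\varphi}=-s^2w\varphi.$$
At $w=0$ this Schur complement is $B_+\oplus B_-$, so $D$ is positive and invertible.

Let $\mathcal V=\{(v,v,0):v\in\mathbb R^k\}$. It contains $x$, and
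$$D_{11}=U\operatorname{diag}(\cosh z_i)U^T,\qquad(D^{-1})_{11}=U^{-T}\operatorname{diag}(\cosh z_i)U^{-1}.$$
Its Fisher values are therefore $z_1,\dots,z_k$. Since $U^Te_1=g_1^{1/2}e_1$, formula (2.2) gives $\zeta=z_1$ for the vector $x$.

Put $\bar f=(f^++f^-)/2$. The rank-one inversion formula, followed by (B.2) and (2.5), gives
$$x^T(D-w)^{-1}x=\frac{\bar f+\chi f^+f^-}{1+\chi\bar f}=\frac{\varphi+\bar f\{1-(1-w)\varphi\}}{1+\chi\bar f}=\varphi .$$
Thus, on the cyclic subspace generated by $x$, the pair $(D,x)$ is orthogonally equivalent to $(C,e_1)$. It remains to show that this cyclic subspace contains $\mathcal V$.

*Step 3: containment.* The matrices $B_\pm$ are irreducible and tridiagonal, so their eigenvalues are simple and are poles of $f^\pm$. They have no common eigenvalue, since that would give only the right side of (B.2) a double pole. Let $\lambda_1>\dots>\lambda_{2k}$ be the eigenvalues of $B_+\oplus B_-$, with unit eigenvectors $v_j$. Then $y^Tv_j=\pm x^Tv_j\ne0$.

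We claim that the polynomial
$$N(w)=\sum_j(x^Tv_j)(y^Tv_j)\prod_{l\ne j}(w-\lambda_l)=\tfrac12(f^--f^+)\prod_l(w-\lambda_l)$$
has no real zero. It is nonzero at each $\lambda_j$. It is nonzero outside $[\lambda_{2k},\lambda_1]$ because $B_+>B_-$. For the remaining points, put $\psi^\pm=2s^2wf^\pm+w-1$, so that (B.2) becomes
$$\psi^+\psi^-=(w-e^{-2a})(w-e^{2a}).$$
The function $\psi^-$ changes sign on $(0,\lambda_{2k})$, and $\psi^+$ changes sign on $(\lambda_1,\infty)$. Hence $e^{-2a}<\lambda_{2k}$ and $\lambda_1<e^{2a}$. Between the $\lambda_j$ we therefore have $\psi^+\psi^-<0$, so $f^+\ne f^-$. This proves the claim.

Let $Q$ project onto the orthogonal complement of the cyclic subspace, and let $\xi=s^2y-csy'$. Since $Q$ commutes with $D$,
$$(D-\lambda_j)Qv_j=(y^Tv_j)Q\xi.$$
Applying $\prod_l(D-\lambda_l)$ to $0=Qx=\sum_j(x^Tv_j)Qv_j$ gives $N(D)Q\xi=0$. As $N(D)$ is invertible, $Q\xi=0$. The vectors $Qv_j$ then lie in distinct eigenspaces of $D$, and $Qx=0$ forces all of them to vanish. Thus $Q\mathcal V=\{0\}$. ∎

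### C. Proofs of Propositions 2.1 and 3.1

**Lemma C.1.** *Assume (2.6). Consider matrices $G_n$ with $k$ orthonormal columns, the first $p$ of which form $E_n$, and the pairs $(G_n^TM_nG_n,\ G_n^TM_n^{-1}G_n)$.*

1. *Every limit point of these pairs equals $(G^*CG,G^*C^{-1}G)$, for some $C$ satisfying (2.4) and some orthonormal system $G$ whose first $p$ members span $\ker S^*$.*
2. *Let $S$ be the direct sum of $p$ real shifts, and let $G$ be any orthonormal system of $k$ vectors beginning with the $p$ copies of $e_1$. Then $(G^*CG,G^*C^{-1}G)$ is the limit for some choice of $G_n$.*

*Proof.* For part 1, pass to a subsequence along which the $k\times k$ spectral measures of $M_n$ at $G_n$ converge weakly. The limit $\nu$ is supported in $[e^{-2a},e^{2a}]$ and has total mass $I_k$. Let $C$ be multiplication by $t$ on the complex space $L^2(\nu)$, and let $G$ consist of the constant coordinate vectors. This gives the required limit.

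By (2.6), the first $p$ vectors generate orthogonal cyclic subspaces, each with spectral measure $\mu_a$. On each of them $C$ has the form (2.4) with $S$ a shift. On their orthogonal complement, the spectral bounds allow us to write $C=c^2+s^2-2cs\cos\Phi$ with $\Phi$ self-adjoint. There we take $S$ to be the unitary operator $e^{i\Phi}$, which adds nothing to $\ker S^*$.

For part 2, approximate the last $k-p$ members of $G$ by sums of polynomials in $C$ applied to the first $p$. Apply the same polynomials in $M_n$ to the columns of $E_n$. By (2.6) and polynomial approximation of $1/t$, the Gram matrices with respect to $I$, $M_n$ and $M_n^{-1}$ converge. Gram–Schmidt orthogonalization and a diagonal argument finish the proof. ∎

Both (2.1) and (2.2) are continuous functions of the pair in Lemma C.1. Part 1 and Theorem 2.1 give the lower bound in Proposition 2.1. For the upper bound, apply Theorem 2.2 to the $l$th shift with $k_l$ equal shares, take the direct sum, and use part 2. ∎

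In Proposition 3.1, $\Theta$ is a direct sum of $p$ Toeplitz matrices whose symbol has range $[e^{-2a},e^{2a}]$. The inverse of each agrees with the leading section of the tridiagonal matrix $C$, except in its last diagonal entry. So $\Theta^{-1}$ satisfies (2.6) at the coordinates of $X$, and Proposition 2.1 applies. ∎

### D. Proofs of Theorems 3.1 and 3.2

Let $W_n$ be a standard Wishart matrix with $n+O(1)$ degrees of freedom and dimension $r+O(1)$. The empirical spectral law of $M_n=W_n/\{n(1-\gamma)\}$ converges in probability to $\mu_a$ (Marchenko and Pastur (1967)). Its extreme eigenvalues converge to $e^{\pm2a}$ (Geman (1980); Silverstein (1985)). By orthogonal invariance, $E_n^TM_n^mE_n$ differs by $o_P(1)$ from $I_p$ times the normalized trace of $M_n^m$, for any non-random $E_n$. Hence (2.6) holds in probability. We may apply Proposition 2.1 and Lemma C.1 along almost surely convergent subsequences.

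*Proof of Theorem 3.1.* We may take $\sigma_0=1$ and $\Gamma=(I_d,0)^T$. After a linear transformation of $X$, the canonical form of the model is
$$\widehat\Sigma_{\rm res}=A,\qquad\widehat\Sigma_Y=A+b_0b_0^T+b_1b_1^T.$$
Here $nA\sim W_r(n-p-1,\Sigma)$. The $p-d$ columns of $b_0$ and the $d$ columns of $b_1$ are normal with covariance $\Sigma/n$, independent of each other and of $A$. Moreover $\mathrm Eb_0=0$ and $\mathrm Eb_1=\Gamma\eta_n$, where the singular values of $\eta_n$ diverge. Put $A'=A+b_0b_0^T$ and
$$\Theta'=\begin{pmatrix}I_{p-d}&b_0^T\\b_0&A'\end{pmatrix}.$$
The objective in (1.2), at $\mathcal R=\mathrm{span}(G)$, equals
$$\Psi(\Theta',\mathbb R^{p-d}\oplus\mathcal R)+\log\det\{I_d+b_1^TG_0(G_0^TA'G_0)^{-1}G_0^Tb_1\}.\tag{D.1}$$

Let $W_0\sim W_{p-d}(n-d-1,I)$ be independent of the data. Transform the first $p$ coordinates of $\Theta'$ by $\operatorname{diag}\{(W_0/n)^{1/2},\Omega^{-1/2}\}$. By the partition theorem for Wishart matrices, the result is distributed as $W_n/n$. In particular, the eigenvalues of $\Theta'$ are bounded away from zero and infinity in probability. The first term of (D.1) is therefore bounded and Lipschitz in $\mathcal R$, with constants that are $O_P(1)$.

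Since $\|b_1-\Gamma\eta_n\|=O_P(1)$, the second term of (D.1) can be $O_P(1)$ only if $\|G_0^T\Gamma\|=o_P(1)$. For $u<d$ we always have $\|G_0^T\Gamma\|=1$, and the second term diverges uniformly. This proves the first assertion.

Now let $u=d+j$. The second term is nonnegative, and it vanishes when $\mathcal R$ contains $\mathrm{span}(b_1)$, which is within $o_P(1)$ of $\mathrm{span}(\Gamma)$. The minimum is thus $O_P(1)$, so a minimizer is within $o_P(1)$ of a subspace containing $\mathrm{span}(\Gamma)$. By the Lipschitz bound,
$$\Lambda(d+j)/n=\min\{\Psi(\Theta',\mathcal V):\dim\mathcal V=p+j,\ \mathcal V\supseteq\mathbb R^p\}+o_P(1),$$
where $\mathbb R^p$ denotes the first $p$ coordinates. A nonsingular transformation of these coordinates does not change the canonical correlations of any such $\mathcal V$. We may therefore replace $\Theta'$ by $M_n$ and apply Proposition 2.1. ∎

*Proof of Theorem 3.2.* Take $\sigma=1$ and write $\widehat\Sigma_Y=A+bb^T$. Here $b$ is independent of $A=\widehat\Sigma_{\rm res}$, and $\|b\|^2\to\tau+\gamma$ in probability. By orthogonal invariance of $A$, the conditional law of $\Lambda(u)$ given $b$ depends only on $\|b\|$. We may thus take $b=\theta_n^{1/2}b_0$, where $b_0\sim N(0,I/n)$ is independent of $A$ and $\theta_n\to\theta=1+\tau/\gamma$ in probability.

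Form $\Theta'$ from $(A,b_0)$ as above, and let $\mathcal V=\mathbb R\oplus\mathcal R$. Let $\zeta$ be defined by (2.2) for the first coordinate. Then $\sinh^2\zeta=b_0^TG_0(G_0^TAG_0)^{-1}G_0^Tb_0$, and the objective in (1.2) is
$$\Psi(\Theta',\mathcal V)-2\log\cosh\zeta+\log(1+\theta_n\sinh^2\zeta).\tag{D.2}$$
As before, $\Theta'$ may be replaced by $M_n$.

By part 1 of Lemma C.1 and Theorem 2.1, the limiting Fisher values $z_1\ge\dots\ge z_{u+1}$ of any sequence of subspaces have sum at least $a$. Since $z_{u+1}\le\zeta\le z_1$, replacing $(z_1,z_{u+1})$ by $(\zeta,z_1+z_{u+1}-\zeta)$ does not increase $\sum\log\cosh z_i$. Jensen's inequality for the $u$ values other than $\zeta$ gives
$$\sum_i\log\cosh z_i-\log\cosh\zeta\ \ge\ u\log\cosh\frac{\max(a-\zeta,0)}u .$$
The resulting bound on (D.2) is increasing for $\zeta\ge a$, so it is at least the right side of (3.1).

Conversely, fix $\zeta\in(0,a)$. Apply Theorem 2.2 with first share $\zeta$ and $u$ further shares equal to $(a-\zeta)/u$. By part 2 of Lemma C.1, there are subspaces along which (D.2) converges to the bracketed expression in (3.1). Taking the infimum over $\zeta$ completes the proof. ∎
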